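# False Minima in Blind Separation of Positive Sources for Every Light-Tailed Distribution

Claude

*Autonomous unpublished manuscript*

Nonnegative independent component analysis rotates whitened data so as to minimize the mean squared negative part of the outputs. The gradient flow of this cost has been stated to converge globally for all well-grounded sources. In this letter, we ask whether there is even one source distribution for which this holds in every dimension. Among distributions with an exponential moment, which include all bounded ones, there is none. For each such distribution and all large $n$, the cost for $n$ sources has at least $n!\,n^{\lambda n}$ false local minima, with $\lambda>0$, against $n!$ correct ones. At these minima, a fixed fraction of the outputs are almost uncorrelated with every source. The minima are built from finite projective planes and are held in place by the nonzero mean of the data. For gamma sources, an exact calculation shows that every projective plane of order at least three is itself a strict local minimum, with all outputs mixed. Thirteen exponential sources provide an example.

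## 1 Introduction

In independent component analysis (ICA), one observes $\mathbf x=\mathbf{As}$, where $\mathbf A$ is invertible and the sources $s_1,\dots,s_n$ are independent. We call a source distribution *admissible* if it is nonnegative, has unit variance, and is well grounded: $\Pr(s<\delta)>0$ for every $\delta>0$. Whitening the observations without removing their mean, and then rotating them, produces outputs $\mathbf y=\mathbf{Us}$ with $\mathbf U$ orthogonal. Nonnegative ICA rests on the following result of Plumbley (2002).

**Theorem 1.** *For independent admissible sources and orthogonal $\mathbf U$, the vector $\mathbf{Us}$ is almost surely nonnegative exactly when $\mathbf U$ is a permutation matrix.*

With $f(y)=\min(0,y)$, the separating matrices are therefore the zeros of

$$J(\mathbf U)=\sum_{i=1}^n E\{f(y_i)^2\}.\tag{1.1}$$

Algorithms for this cost were given by Plumbley (2003) and Plumbley and Oja (2004). Theorem 1 also underlies later neural models (Pehlevan, Mohan, & Chklovskii, 2017; Lipshutz, Pehlevan, & Chklovskii, 2022).

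Oja and Plumbley (2004) derived the flow

$$\frac{d\mathbf U}{dt}=-E\{f(\mathbf y)\mathbf y^T-\mathbf yf(\mathbf y)^T\}\,\mathbf U\tag{1.2}$$

and proved that $J$ never increases along it. They further concluded that $J$ has no false local minima and that the flow separates the sources from almost every starting point. A discrete-time analysis followed (Ye, 2006). The argument for global convergence, however, assumes that an orthogonal matrix has a row in the positive or the negative orthant. This is true for $n=2$, but for $n\ge3$ the matrix $\frac2n\mathbf{11}^T-\mathbf I$ has no such row.

One might still expect the conclusion to hold for ordinary sources, such as uniform or exponential ones. Spurious solutions for other ICA contrasts are known to depend on the source distribution (Vrins, Pham, & Verleysen, 2007; Wei, 2014). Moreover, for identically distributed sources, the sum of the output kurtoses is proportional to $\sum_{ij}U_{ij}^4$, whose only local maxima are the signed permutations (Boumal, 2024; Jin, 2026). We therefore ask: for which source distributions is the cost 1.1 free of false minima in all dimensions?

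Our main result is that no admissible distribution with an exponential moment has this property, and that each of them fails in every sufficiently large dimension. The matrices that we start from belong to the two-valued orthogonal matrices of Banica, Nechita, and Życzkowski (2012), who used block designs to obtain local maxima of the entrywise 1-norm.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. A *trap* is a ball $\{\|\mathbf U-\mathbf U_*\|\le r\}$ in the orthogonal group such that $J>0$ on the ball and $J(\mathbf U)>J(\mathbf U_*)$ on its bounding sphere. A trap contains a local minimum of positive cost. Those of its points at which $J$ is below its minimum over the sphere form a nonempty open set, which the flow 1.2 never leaves.

Section 2 introduces the matrices and bounds the curvature of the cost at them. Section 3 treats gamma sources exactly. Section 4 shows that for any light-tailed distribution, a large plane becomes stable when its outputs are given a larger mean. Section 5 obtains this mean from the other outputs and proves the main result, theorem 3. An example and a discussion follow in sections 6 and 7.

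## 2 Projective Planes and Rotations

We begin with two elementary facts. First, for symmetric $\mathbf S$ and orthogonal $\mathbf U,\mathbf D$,

$$2\langle\mathbf{SD},\mathbf U-\mathbf D\rangle=-\langle\mathbf S(\mathbf U-\mathbf D),\mathbf U-\mathbf D\rangle,\tag{2.1}$$

because $\langle\mathbf{SU},\mathbf U\rangle=\langle\mathbf{SD},\mathbf D\rangle=\operatorname{tr}\mathbf S$. Second, the cost has a quadratic expansion that is uniform in the dimension. Write $\boldsymbol\mu=E\{\mathbf s\}$ and $\boldsymbol\xi=\mathbf s-\boldsymbol\mu$.

**Lemma 1.** *Let the source distributions come from a fixed finite list. Let the random variable $y$, which may depend on the sources, have a fixed distribution with no atom at zero. For $\eta=\mathbf h^T\boldsymbol\xi+\delta$, uniformly in $n$ as $(\mathbf h,\delta)\to0$,*

$$E\{f(y+\eta)^2-f(y)^2-2f(y)\eta\}=E\{\eta^2;\,y<0\}+o(\|\mathbf h\|^2+\delta^2).$$

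**Proof.** The two integrands differ by at most $\eta^2$, and only on the event $|y|\le|\eta|$, whose probability tends to zero. It suffices that the variables $\eta^2/(\|\mathbf h\|^2+\delta^2)$ be uniformly integrable. Split each $\xi_j$ into a bounded centered part and a centered part of variance at most $\varepsilon$. For $\|\mathbf h\|\le1$, this splits $\mathbf h^T\boldsymbol\xi$ into a term with uniformly bounded fourth moment and a term of variance at most $\varepsilon$. ∎

A projective plane of order $q$ has $k=q^2+q+1$ points and $k$ lines. Each line contains $q+1$ points, and two lines meet in exactly one point. Such a plane exists for every prime $q$. Its incidence matrix $\mathbf L$, with one row per line, satisfies $\mathbf{LL}^T=q\mathbf I+\mathbf{11}^T$. Put

$$\mathbf V=\frac{\mathbf L-c\,\mathbf{11}^T}{\sqrt q},\qquad c=\frac1{q+1+\sqrt q}.\tag{2.2}$$

Since $kc=q+1-\sqrt q$ and $kc^2-2(q+1)c+1=0$, we have $\mathbf{V1}=\mathbf 1$ and $\mathbf{VV}^T=\mathbf I$. All entries of $\mathbf V$ are smaller than $q^{-1/2}$ in magnitude.

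Attach identically distributed sources to the points, and let $\mathbf y=\mathbf{Vs}+\beta\mathbf 1$ for a constant $\beta$ with $P=\Pr(y_i<0)>0$. Let $\theta$ be either zero or the source mean. By symmetry, $E\{f(y_i)(s_j-\theta)\}$ takes one value $\gamma_{\rm on}$ when point $j$ is on line $i$, and another value $\gamma_{\rm off}$ when it is not. Hence

$$\mathbf S=E\{f(\mathbf y)(\mathbf s-\theta\mathbf 1)^T\}\mathbf V^T$$

is a combination of $\mathbf I$ and $\mathbf{11}^T$. Its eigenvalues on $\mathbf 1^\perp$ and on $\mathbf 1$ are

$$\sigma=\sqrt q\,(\gamma_{\rm on}-\gamma_{\rm off}),\qquad \sigma_1=(q+1)\gamma_{\rm on}+q^2\gamma_{\rm off}.\tag{2.3}$$

For a matrix $\mathbf X$ with rows $\mathbf x_i^T$, define

$$Q(\mathbf X)=\sum_iP\operatorname{Var}(\mathbf x_i^T\mathbf s\mid y_i<0)-\langle\mathbf{SX},\mathbf X\rangle.\tag{2.4}$$

This form will bound the curvature of the cost from below. Let $v_{\rm on}$ and $v_{\rm off}$ be the values of $\frac12E\{(s_j-s_l)^2;\,y_i<0\}$ for two distinct points that are both on, or both off, line $i$. Set

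$$\kappa_1=v_{\rm off}-\sigma-\frac{q+1}{2q}\max(0,v_{\rm off}-v_{\rm on}),\qquad \kappa_2=\sigma-\sigma_1-\frac{k}{k-1}v_{\rm off}.$$

**Lemma 2.** *If $\kappa_1>0$ and $2\kappa_1+\kappa_2>0$, then $Q(\mathbf{KV})>0$ for every nonzero skew-symmetric $\mathbf K$.*

**Proof.** Let $\mathbf X=\mathbf{KV}$ and $\mathbf w=\mathbf{K1}/\sqrt k$. Skew symmetry gives $\|\mathbf w\|^2\le\|\mathbf X\|^2/2$. Split $\mathbf X$ orthogonally as $\mathbf Y+\mathbf Y'+\bar{\mathbf X}$, where the $i$th rows are as follows. That of $\mathbf Y$ is supported on line $i$ and sums to zero. That of $\mathbf Y'$ is supported off line $i$ and sums to zero. That of $\bar{\mathbf X}$ is constant on the line and constant off it.

The $i$th row of $\bar{\mathbf X}$ lies in the span of $\mathbf 1$ and the $i$th row $\mathbf v_i$ of $\mathbf V$. It is orthogonal to $\mathbf v_i$, since $K_{ii}=0$, and its entries sum to $\sqrt k\,w_i$. It therefore equals $\sqrt k\,w_i(\mathbf 1-\mathbf v_i)/(k-1)$, so that

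$$\|\bar{\mathbf X}\|^2=\frac k{k-1}\|\mathbf w\|^2.\tag{2.5}$$

Next let $\mathbf Z=\mathbf{YV}^T=\mathbf{YL}^T/\sqrt q$. Then

$$q\operatorname{tr}\mathbf Z^2=\sum_{i,i',j,j'}Y_{ij}L_{i'j}Y_{i'j'}L_{ij'}.$$

In a nonzero term, the lines $i,i'$ both contain the points $j,j'$, so $i=i'$ or $j=j'$. The sum is thus $\|\mathbf{Y1}\|^2+\|\mathbf Y^T\mathbf 1\|^2-\|\mathbf Y\|^2\ge-\|\mathbf Y\|^2$. The skew-symmetric part of $\mathbf Z$ consequently has squared norm

$$\tfrac12(\|\mathbf Z\|^2-\operatorname{tr}\mathbf Z^2)\le\frac{q+1}{2q}\|\mathbf Y\|^2.$$

Since $\|\mathbf Y\|^2=\langle\mathbf Y,\mathbf X\rangle=\langle\mathbf Z,\mathbf K\rangle$, the Cauchy-Schwarz inequality gives

$$\|\mathbf Y\|^2\le\frac{q+1}{2q}\|\mathbf X\|^2.\tag{2.6}$$

Given $y_i<0$, the distribution of $\mathbf s$ is invariant under permutations that preserve line $i$. The three parts of $\mathbf x_i^T\mathbf s$ are therefore conditionally uncorrelated. Dropping the variance of the third part and using equations 2.5 and 2.6,

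$$\begin{aligned}Q(\mathbf X)&\ge v_{\rm on}\|\mathbf Y\|^2+v_{\rm off}\|\mathbf Y'\|^2-\sigma\|\mathbf X\|^2+(\sigma-\sigma_1)\|\mathbf w\|^2\\&\ge\kappa_1\|\mathbf X\|^2+\kappa_2\|\mathbf w\|^2>0.\qquad∎\end{aligned}$$

## 3 The Cost Function for Gamma Sources

For gamma sources, all the quantities in lemma 2 are incomplete beta integrals, and its conditions can be checked exactly.

**Theorem 2.** *Take any projective plane of order $q\ge3$, and $n=q^2+q+1$ sources with a common gamma distribution of any shape $\alpha>0$. Then $\mathbf V$ is a strict local minimum of $J$, and $J(\mathbf V)>0$.*

**Proof.** Positivity follows from theorem 1. Take $\beta=\theta=0$. For $\mathbf U=e^{\mathbf K}\mathbf V$ with $\mathbf K$ skew-symmetric, lemma 1 and equation 2.1 give

$$J(\mathbf U)-J(\mathbf V)\ge Q(\mathbf{KV})+o(\|\mathbf K\|^2),$$

so it remains to verify the conditions of lemma 2. Rescaling the sources multiplies $J$ by a constant, and we may take the gamma scale parameter to be one.

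The sums $T$ and $Z$ of the sources on and off a line are independent gamma variables, of shapes $A=(q+1)\alpha$ and $B=q^2\alpha$. The output is $y=((1-c)T-cZ)/\sqrt q$, which is negative exactly when $T/(T+Z)<c$. Let $I(A,B)$ be the probability that a beta variable with parameters $A,B$ is below $c$. Absorbing powers into the gamma densities gives

$$E\{T^iZ^j;\,y<0\}=\frac{\Gamma(A+i)\Gamma(B+j)}{\Gamma(A)\Gamma(B)}\,I(A+i,B+j).\tag{3.1}$$

The proportions $s_j/T$ on the line are Dirichlet distributed, independently of $T$ and $Z$. Thus $\frac12E\{(s_j-s_l)^2\mid T,Z\}=\alpha T^2/(A(A+1))$, and similarly off the line. It follows that

$$v_{\rm on}=\alpha I(A+2,B),\qquad v_{\rm off}=\alpha I(A,B+2).$$

Differentiation with respect to $c$ verifies the identity

$$I(A,B+1)-I(A+1,B)=\frac{\Gamma(A+B+1)}{\Gamma(A+1)\Gamma(B+1)}\,c^A(1-c)^B.$$

Put $I_0=I(A+1,B+1)$. Applying the identity at $(A+1,B)$ and at $(A,B+1)$, we get $I(A+2,B)=I_0-p$ and $I(A,B+2)=I_0+up$, where $0<p\le I_0$ and

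$$u=\frac{(1-c)(A+1)}{c(B+1)}=(q+\sqrt q)\,\frac{A+1}{B+1}.$$

By equations 2.3 and 3.1,

$$\begin{aligned}\sigma/\alpha&=E\{((1-c)T-cZ)(T/A-Z/B);\,y<0\}\\&=(1-c)(A+1)(I_0-p)+c(B+1)(I_0+up)-((1-c)A+cB)I_0\\&=I_0.\end{aligned}$$

Consequently,

$$2\kappa_1=\alpha p\Big(u-1-\frac{u+1}q\Big),$$

which is positive when $u>(q+1)/(q-1)$. Since $A<B$,

$$(q+\sqrt q)\,\frac{q+1}{q^2}<u<q+\sqrt q.$$

For $q\ge3$ we have $q-1\ge\sqrt q$, and hence $(q+\sqrt q)(q-1)\ge q^2$. This proves $\kappa_1>0$.

Finally, $\gamma_{\rm on}\le0$, so $\sigma_1=k\gamma_{\rm on}-q^{3/2}\sigma\le-q^{3/2}\sigma$. Using $v_{\rm off}=\sigma+\alpha up$ and $\sigma\ge\alpha p$, we obtain

$$2\kappa_1+\kappa_2\ge\alpha p\Big[q^{3/2}-1-(u+1)\Big(\frac1q+\frac1{k-1}\Big)\Big].$$

Here $u+1\le2q$ and $1/q+1/(k-1)\le5/(4q)$. The bracket is at least $q^{3/2}-7/2>0$. ∎

## 4 Stable Cells and the Price of the Mean

For a general distribution, we will shift the outputs of the plane upward. The output means cannot be chosen freely, because $\|\mathbf U\boldsymbol\mu\|=\|\boldsymbol\mu\|$. One group of outputs can, however, gain mean at the expense of another. We first study such groups separately, with a common Lagrange multiplier $\rho>0$, which we call the price.

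A *cell* consists of $k\ge1$ identically distributed sources, an orthogonal $k\times k$ matrix $\mathbf V$ with $\mathbf{V1}=\mathbf 1$, and a number $m>0$. We require the elements of $\mathbf y=\mathbf V\boldsymbol\xi+m\mathbf 1$ to have a common distribution. Put $P=\Pr(y_i<0)$ and $\mathbf S=E\{f(\mathbf y)\boldsymbol\xi^T\}\mathbf V^T$. The cell is *stable at price* $\rho$ if:

1. $\Pr(y_i=0)=0$ and $E|f(y_i)|=\rho m$.
2. $\mathbf S$ is symmetric with eigenvector $\mathbf 1$, and $P\mathbf I-\mathbf S$ is positive definite.
3. The form 2.4 satisfies $Q(\mathbf{KV})>0$ for every nonzero skew-symmetric $\mathbf K$.

The simplest cell is a single admissible source of mean $\mu$, with $m=\mu-t$ and $y=s-t$. The equation in condition 1 becomes

$$E\{\max(0,t-s)\}=\rho(\mu-t).\tag{4.1}$$

As the source is well grounded, this has a unique root $t(\rho)\in(0,\mu)$, which is strictly increasing in $\rho$ and tends to zero with $\rho$. Also, $S=E\{\max(0,t-s)(\mu-s)\}\le\mu tP$. The single cell is thus stable whenever $\mu t<1$ and $t$ is not an atom of the source.

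Single cells give up mean. The next lemma supplies cells that absorb it. We call a distribution *light tailed* if $E\{e^{\varepsilon s}\}<\infty$ for some $\varepsilon>0$.

**Lemma 3.** *Fix a light-tailed admissible distribution. For large primes $q$, there are numbers $m_q\to\infty$ with the following property. For all but countably many $m$ in a neighborhood of $m_q$, the matrix 2.2 gives a stable cell. Its price $\rho(m)$ is at most $1/m$ and is strictly decreasing in $m$.*

**Proof.** Let $\mu$ be the source mean, and put

$$Y=\mathbf v_1^T\boldsymbol\xi,\qquad\psi(m)=E|f(Y+m)|,\qquad\tau=4\mu\sqrt q,\qquad b=c/\sqrt q.$$

The negative entries of $\mathbf V$ equal $-b$. As $q\to\infty$, we have $b\sim q^{-3/2}$ and $\tau b\to0$. The function $\psi$ is convex and nonincreasing, with $\psi(m)\le1+\max(0,-m)$.

We choose $m_q$ to maximize $e^{\tau m}\psi(m)$ over the real line. The maximum exists for large $q$. Indeed, $E\{e^{-2\tau Y}\}$ is then finite, so $e^{\tau m}\psi(m)$ tends to zero at both ends of the line.

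To see that $m_q\to\infty$, fix $a>0$. For $m\le a$ and $\tau\ge1$, we have $e^{\tau m}\psi(m)\le(1+a)e^{\tau a}$. By the central limit theorem, $\psi(a+1)$ stays bounded away from zero. The value at $a+1$ is therefore larger once $q$ is large.

Now take $m=m_q$ and $y=Y+m$. The right and left derivatives of $\psi$ at $m$ are $-\Pr(y<0)$ and $-\Pr(y\le0)$. Maximality gives $\Pr(y\le0)\le\tau\psi(m)\le\Pr(y<0)$. So $y$ has no atom at zero, and $P=\tau\psi(m)>0$. Since $\xi_j\ge-\mu$,

$$\gamma_{\rm on}\le\mu\psi(m)=\frac P{4\sqrt q}.\tag{4.2}$$

For $x>0$, maximality gives $\psi(m-2x)\le e^{2\tau x}\psi(m)$, and convexity gives $\psi(m-x)\ge(1+\tau x)\psi(m)$. Hence

$$\Pr(y<x)\le\frac{\psi(m-2x)-\psi(m-x)}x\le P\,\frac{e^{2\tau x}-1-\tau x}{\tau x}\le Pe^{2\tau x},\tag{4.3}$$

where the last step follows by comparing power series.

Let $s_1,s_2$ be two sources off the line, and put $\zeta=s_1+s_2$. The variable $y'=y+b\zeta$ is independent of $s_1,s_2$, and $y'\ge y$. By equation 4.3, the nondecreasing function $g(x)=\Pr(y'<bx)/P$, for $x\ge0$, satisfies

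$$g(x)\le e^{2\tau bx},\qquad E\{g(\zeta)\}=1.$$

The nonnegative variable $e^{2\tau b\zeta}-g(\zeta)$ thus has expectation tending to zero. It is at least $1-g(x)$ on the event $\zeta<x$, which has a fixed positive probability for each $x>0$. Therefore $g(x)\to1$ for every $x>0$.

The conditional expectation of $|f(y)|$ given $s_1,s_2$ is a constant plus $bP\int_0^\zeta g$. The exponential moment permits dominated convergence, and we get

$$v_{\rm off}=\tfrac12P\,E\{(s_1-s_2)^2g(\zeta)\}=(1+o(1))P,$$

$$\gamma_{\rm off}=-bP\,E\Big\{\xi_1\int_0^\zeta g\Big\}=-(1+o(1))bP.$$

Together with equations 2.3 and 4.2, these give

$$\sigma\le(\tfrac14+o(1))P,$$

$$\sigma-\sigma_1=-(q+1-\sqrt q)\gamma_{\rm on}-(q^2+\sqrt q)\gamma_{\rm off}\ge(\tfrac34-o(1))\sqrt q\,P.$$

For large $q$, then, $\sigma_1<\sigma<P$, which is condition 2. Also, $\kappa_2>0$ and

$$\kappa_1\ge\frac{q-1}{2q}v_{\rm off}-\sigma\ge(\tfrac14-o(1))P.$$

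Condition 3 follows from lemma 2.

All these quantities are continuous in $m$ at $m_q$, because $y$ has no atom at zero. The strict inequalities therefore persist nearby. Condition 1 holds with $\rho(m)=\psi(m)/m$, except at the countably many $m$ for which $-m$ is an atom of $Y$. ∎

## 5 A Trapped Gradient Algorithm

Suppose that the $n$ sources are divided into cells. Let $\mathbf D$ be the block diagonal matrix formed from the cell matrices, and let $\mathbf m$ list the desired output means. Since $\mathbf D\boldsymbol\mu=\boldsymbol\mu$, the matrix $\mathbf D$ does not yet produce these means. We correct them by a rotation that changes each entry very little.

**Lemma 4.** *Fix a finite list of cells, all stable at the same price $\rho$, and a constant $C_0$. There is $\kappa>0$ such that the following holds for every sufficiently small $r>0$ and all $n\ge n_0(r)$. If $n$ sources are divided into cells from the list and*

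$$\big|\,\|\mathbf m\|^2-\|\boldsymbol\mu\|^2\big|\le C_0,$$

*then there is an orthogonal $\mathbf U_*$, differing from $\mathbf D$ by $O(1/n)$ in each entry, such that*

$$J(\mathbf U)\ge J(\mathbf U_*)+\kappa r^2\quad\text{whenever }\|\mathbf U-\mathbf U_*\|=r.$$

*Moreover, $J\ge\kappa n$ on the ball bounded by this sphere.*

**Proof.** All constants below depend only on the list and on $C_0$. Put $\mathbf y=\mathbf D\boldsymbol\xi+\mathbf m$ and $P_i=\Pr(y_i<0)$. Let $\mathbf S$ now be the block diagonal matrix formed from the matrices $\mathbf S$ of the cells, and put $\boldsymbol\Delta=\operatorname{diag}(P_i)-\mathbf S$. Its eigenvalues lie between two positive constants.

For any matrix $\mathbf X$, let $\mathbf X_d$ be its block diagonal part and $\mathbf X_o=\mathbf X-\mathbf X_d$. Let $Q(\mathbf X_d)$ be the sum of the forms 2.4 over the cells, and define

$$\Lambda(\mathbf X_d)=Q(\mathbf X_d)-\langle\boldsymbol\Delta\mathbf X_d,\mathbf X_d\rangle.$$

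Both are uniformly bounded quadratic forms.

*Step 1: A lower bound for the cost.* For orthogonal $\mathbf U$, put $\mathbf H=\mathbf U-\mathbf D$, with rows $\mathbf h_i^T$, and $\boldsymbol\delta=\mathbf U\boldsymbol\mu-\mathbf m$. The actual outputs are $y_i+\eta_i$, where $\eta_i=\mathbf h_i^T\boldsymbol\xi+\delta_i$. By convexity of $f^2$,

$$\phi_i=E\{f(y_i+\eta_i)^2-f(y_i)^2-2f(y_i)\eta_i\}\ge0.$$

By condition 1, the linear terms $2E\{f(y_i)\eta_i\}$ sum to $2\langle\mathbf{SD},\mathbf H\rangle-2\rho\,\mathbf m^T\boldsymbol\delta$. Equation 2.1 and $\|\mathbf m+\boldsymbol\delta\|=\|\boldsymbol\mu\|$ then yield the exact formula

$$J(\mathbf U)=J_0+\sum_i(\phi_i+\rho\delta_i^2)-\langle\mathbf{SH},\mathbf H\rangle.\tag{5.1}$$

Here $J_0=\sum_iE\{f(y_i)^2\}+\rho(\|\mathbf m\|^2-\|\boldsymbol\mu\|^2)$, which for large $n$ is at least a positive constant times $n$.

There is a bounded nondecreasing function $\omega\ge0$, with $\omega(0+)=0$, such that

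$$\phi_i+\tfrac12\rho\delta_i^2\ge P_i\operatorname{Var}(\mathbf h_i^T\boldsymbol\xi\mid y_i<0)-\omega(\|\mathbf h_i\|)\|\mathbf h_i\|^2.$$

If $\frac12\rho\delta_i^2\le\|\mathbf h_i\|^2$, this follows from lemma 1. Otherwise, it holds because $\phi_i\ge0$ and the variance term is at most $\|\mathbf h_i\|^2$.

Conditioning on $y_i<0$ leaves the sources outside the cell of $i$ unchanged and independent of those inside. Summing over $i$, we obtain

$$J(\mathbf U)-J_0\ge\langle\boldsymbol\Delta\mathbf H,\mathbf H\rangle+\Lambda(\mathbf H_d)+\tfrac12\rho\|\boldsymbol\delta\|^2-\sum_i\omega(\|\mathbf h_i\|)\|\mathbf h_i\|^2.\tag{5.2}$$

*Step 2: The center of the trap.* Let $\hat{\boldsymbol\mu}$ and $\hat{\mathbf m}$ be the unit vectors along $\boldsymbol\mu$ and $\mathbf m$. We will minimize the first term on the right of equation 5.2 subject to $\mathbf U\hat{\boldsymbol\mu}=\hat{\mathbf m}$. This is an orthogonal Procrustes problem, solved as usual by a polar decomposition (Schönemann, 1966). Put

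$$\mathbf B=(\mathbf I-\hat{\mathbf m}\hat{\mathbf m}^T)\boldsymbol\Delta(\mathbf I-\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^T)+\hat{\mathbf m}\hat{\boldsymbol\mu}^T.$$

Expanding the product gives

$$\mathbf B-\boldsymbol\Delta=\hat{\mathbf m}\mathbf p^T+\mathbf p'\hat{\boldsymbol\mu}^T,\tag{5.3}$$

where all four vectors have entries $O(n^{-1/2})$.

The singular values of $\mathbf B$ are bounded away from zero. Indeed, $\mathbf B\hat{\boldsymbol\mu}=\hat{\mathbf m}$, and for $\mathbf x\perp\hat{\boldsymbol\mu}$ we have $\mathbf{Bx}=\boldsymbol\Delta\mathbf x-a\hat{\mathbf m}\perp\hat{\mathbf m}$ for some scalar $a$. Then

$$\hat{\boldsymbol\mu}^T\boldsymbol\Delta^{-1}\mathbf{Bx}=-a\,\hat{\boldsymbol\mu}^T\boldsymbol\Delta^{-1}\hat{\mathbf m}.$$

On each cell, both unit vectors are positive multiples of $\mathbf 1$ of order $n^{-1/2}$, and $\mathbf 1$ is an eigenvector of the block of $\boldsymbol\Delta$. So $\hat{\boldsymbol\mu}^T\boldsymbol\Delta^{-1}\hat{\mathbf m}$ is at least a positive constant. It follows that $|a|$, and then $\|\mathbf x\|$, are $O(\|\mathbf{Bx}\|)$.

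Write $\mathbf B=\mathbf{TR}$, with $\mathbf T=(\mathbf{BB}^T)^{1/2}$ and $\mathbf R$ orthogonal. Since $\mathbf{BB}^T\hat{\mathbf m}=\hat{\mathbf m}$, we have $\mathbf R\hat{\boldsymbol\mu}=\hat{\mathbf m}$.

Call a matrix *flat* if its entries are $O(1/n)$. A flat matrix has bounded norm, while its rows, its columns, and its block diagonal part have norm $O(n^{-1/2})$. Its product with a flat matrix, or with a block diagonal matrix with bounded entries, is flat. By equation 5.3, $\mathbf G=\mathbf T^2-\boldsymbol\Delta^2$ is flat. For $t\ge0$ and $\mathbf N_t=(\boldsymbol\Delta^2+t\mathbf I)^{-1}$,

$$(\mathbf T^2+t\mathbf I)^{-1}-\mathbf N_t=-\mathbf N_t\mathbf{GN}_t+\mathbf N_t\mathbf G(\mathbf T^2+t\mathbf I)^{-1}\mathbf{GN}_t.$$

The rows of $\mathbf N_t\mathbf G$ have norm $O(n^{-1/2}(1+t)^{-1})$, so the entries on the right are $O(n^{-1}(1+t)^{-2})$. Integrating against $dt/(\pi\sqrt t)$ shows that $\mathbf T^{-1}-\boldsymbol\Delta^{-1}$ is flat. Hence $\mathbf R-\mathbf I=\mathbf T^{-1}\mathbf B-\mathbf I$ and $\mathbf T-\boldsymbol\Delta=\mathbf{BR}^T-\boldsymbol\Delta$ are flat too.

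Set $\mathbf U_*=\mathbf{RD}$. Then $\mathbf H_*=\mathbf U_*-\mathbf D$ is flat, and

$$\boldsymbol\delta_*=\mathbf U_*\boldsymbol\mu-\mathbf m=(\|\boldsymbol\mu\|-\|\mathbf m\|)\hat{\mathbf m}$$

has norm $O(n^{-1/2})$. Apply lemma 1 to each term of equation 5.1. The remainders sum to $o(1)$, as do the contributions of $(\mathbf H_*)_d$ and $\boldsymbol\delta_*$. Thus

$$J(\mathbf U_*)-J_0=\langle\boldsymbol\Delta\mathbf H_*,\mathbf H_*\rangle+o(1).\tag{5.4}$$

*Step 3: The barrier.* On the ball of radius $r\le1$ around $\mathbf U_*$, the norm of $\mathbf H$ is bounded. Equation 5.2 gives $J\ge J_0-O(1)$ there, which is the last assertion of the lemma.

Now let $\mathbf X=\mathbf U-\mathbf U_*$ have norm $r$. If $\|\boldsymbol\delta\|$ exceeds a suitable constant, equations 5.2 and 5.4 give $J(\mathbf U)\ge J(\mathbf U_*)+1$. We may therefore assume that $\|\boldsymbol\delta\|$ is bounded. All the $o(1)$ terms below are uniform over such $\mathbf U$.

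Put $\mathbf R'=\mathbf{UD}^T$. The vector $(\mathbf R'-\mathbf R)\hat{\boldsymbol\mu}=(\boldsymbol\delta-\boldsymbol\delta_*)/\|\boldsymbol\mu\|$ has norm $O(n^{-1/2})$. So does $(\mathbf R'-\mathbf R)^T\hat{\mathbf m}=\mathbf R'^T(\mathbf R-\mathbf R')\hat{\boldsymbol\mu}$. By equations 5.3 and 2.1,

$$\begin{aligned}\langle\boldsymbol\Delta\mathbf H,\mathbf H\rangle-\langle\boldsymbol\Delta\mathbf H_*,\mathbf H_*\rangle&=2\langle\boldsymbol\Delta,\mathbf R-\mathbf R'\rangle\\&=2\langle\mathbf{TR},\mathbf R-\mathbf R'\rangle+o(1)\\&=\langle\mathbf{TX},\mathbf X\rangle+o(1).\end{aligned}$$

Each column of $\mathbf X_d$ has a bounded number of nonzero entries, so $\|(\mathbf T-\boldsymbol\Delta)\mathbf X_d\|=O(n^{-1/2})$. Therefore

$$\langle\mathbf{TX},\mathbf X\rangle=\langle\mathbf{TX}_o,\mathbf X_o\rangle+\langle\boldsymbol\Delta\mathbf X_d,\mathbf X_d\rangle+o(1).$$

Also, $\Lambda(\mathbf H_d)=\Lambda(\mathbf X_d)+o(1)$. Each row of $\mathbf H$ is at most twice as long as the longer of the corresponding rows of $\mathbf X$ and $\mathbf H_*$, so the last sum in equation 5.2 is at most $4\omega(2r)r^2+o(1)$. Subtracting equation 5.4 from equation 5.2,

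$$J(\mathbf U)-J(\mathbf U_*)\ge\langle\mathbf{TX}_o,\mathbf X_o\rangle+Q(\mathbf X_d)-4\omega(2r)r^2-o(1).\tag{5.5}$$

Finally, orthogonality of $\mathbf U$ and $\mathbf U_*$ gives

$$\mathbf{XD}^T+\mathbf{DX}^T=-\mathbf{XX}^T-\mathbf{XH}_*^T-\mathbf H_*\mathbf X^T.$$

The block diagonal part of the right side has norm at most $r^2+O(n^{-1/2})$. Thus $\mathbf X_d$ is within $r^2+o(1)$ of $\mathbf{KD}$ for some block diagonal skew-symmetric $\mathbf K$. By condition 3 and the lower bound on $\mathbf T$, the right side of equation 5.5 is at least

$$2\kappa r^2-Cr^3-4\omega(2r)r^2-o(1)$$

for constants $\kappa>0$ and $C$. Choose $r$ small and then $n$ large. ∎

It remains to choose the numbers of cells so that the means balance. This gives the main result.

**Theorem 3.** *Let $\nu_0,\dots,\nu_p$ be admissible distributions, with $\nu_0$ light tailed, and let $0<\varepsilon<1$. There are $\lambda>0$ and $n_0$ with the following property. Suppose that each of $n\ge n_0$ independent sources has one of these distributions, and that at least $\varepsilon n$ of them have distribution $\nu_0$. Then $J$ has at least*

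$$n!\,n^{\lambda n}$$

*disjoint traps. Throughout each trap, $J\ge\lambda n$, and at least $\lambda n$ outputs have correlation of magnitude below $\varepsilon$ with every source.*

**Proof.** Let $\mu_j$ be the mean of $\nu_j$, and let $t_j$ be its root of equation 4.1. By lemma 3, the price of the plane cell for $\nu_0$ tends to zero as $q\to\infty$. We can therefore fix $q$ and $m$ so that this cell is stable and, at its price,

$$q^{-1/2}<\varepsilon/2,\qquad m>\mu_0+1,\qquad 2\mu_jt_j<\varepsilon\quad\text{for all }j.$$

Each $t_j$ is a strictly monotone function of $m$. By excluding countably many more values of $m$, we ensure that no $t_j$ is an atom of $\nu_j$. All the single cells are then stable at the same price.

First make every source a single cell. A source of distribution $\nu_j$ contributes $t_j(2\mu_j-t_j)\in(0,\varepsilon)$ to the deficit $N=\|\boldsymbol\mu\|^2-\|\mathbf m\|^2$. So $N$ lies between a positive constant times $n$ and $\varepsilon n$.

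Replacing $k$ single cells of distribution $\nu_0$ by one plane cell lowers the deficit by the constant

$$C_0=k\big(m^2-(\mu_0-t_0)^2\big)\ge k.$$

Make $\ell=\lfloor N/C_0\rfloor$ such replacements. There are enough sources, since $k\ell\le N\le\varepsilon n$, and $\ell$ is at least a positive constant times $n$. Lemma 4 now gives a trap of any sufficiently small fixed radius $r$. For $r<\varepsilon/4$ and large $n$, the $k\ell$ rows belonging to plane cells have all their entries below $\varepsilon$ in magnitude throughout the trap. These entries are the correlations between outputs and sources.

The $k\ell$ chosen sources can be divided into groups of size $k$ in

$$\frac{(k\ell)!}{(k!)^\ell\,\ell!}\ge(\ell!)^{k-1}\ge n^{\lambda n}$$

ways, for a suitable $\lambda>0$. Fix one matrix $\mathbf D$ for each division. Since $J$ is invariant under permutations $\boldsymbol\Pi$ of the rows, there is a trap near every $\boldsymbol\Pi\mathbf D$. These matrices are all different, because the supports of the rows determine the division. Their entries take only four fixed values, so their mutual distances are bounded below. For small $r$ and large $n$, the traps are disjoint. Decreasing $\lambda$ if necessary gives all the assertions. ∎

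The case $p=0$ answers the question of section 1. It covers the uniform, exponential, half-gaussian, Poisson, and binary distributions, and every bounded admissible distribution.

The conclusion for $p=0$ also holds on an open dense set of admissible distributions in the quadratic Wasserstein distance. Light tails were used only to find $q$ and $m$ satisfying finitely many strict inequalities. These survive a small mean square change in the source, since the outputs of the plane cell have no atom at zero. Any new atoms can be avoided by moving $m$ slightly. Finally, bounded admissible distributions are dense, by truncation and rescaling.

## 6 An Example

We illustrate theorem 2 with thirteen exponential sources of unit variance. The lines of the plane of order three are the translates of $\{0,1,3,9\}$ modulo 13. Hence $\mathbf V$ is the circulant matrix with

$$V_{ij}=\begin{cases}(1+3\sqrt3)/13\approx0.477,&j-i\in\{0,1,3,9\}\pmod{13},\\[2pt](1-4/\sqrt3)/13\approx-0.101,&\text{otherwise.}\end{cases}$$

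In section 3, we have $A=4$, $B=9$, and $c=1/(4+\sqrt3)$. The beta integrals are tails of a binomial distribution with 14 trials, and

$$v_{\rm on}\approx0.024,\qquad\sigma\approx0.081,\qquad v_{\rm off}\approx0.218,\qquad\sigma_1\approx-0.648.$$

These give $\kappa_1\approx0.007$ and $\kappa_2\approx0.49$. The cost at this strict local minimum is $J(\mathbf V)=12\sigma+\sigma_1\approx0.33$. Each output is negative about 14% of the time, and no source accounts for a quarter of the variance of any output.

The plane has 5616 automorphisms, so it can be placed on the sources in $13!/5616=1{,}108{,}800$ ways. There are thus more than a million false minima for each correct one.

## 7 Discussion

We have shown that global convergence of the flow 1.2 in all dimensions cannot be recovered by restricting attention to a favorable light-tailed source distribution. The false minima come from the two features that distinguish nonnegative ICA. Keeping the mean allows many outputs to give up a little of it, so that a group of mixtures is lifted almost entirely above zero. The lower bound on the sources then gives equation 4.2, which makes these mixtures stable. For identically distributed exponential sources, the kurtosis contrast has no false local maxima (Boumal, 2024; Jin, 2026), so here the difficulty is created by the choice of cost.

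The results have limits. The threshold $n_0$ in theorem 3 is not explicit and may be very large. Each trap holds an open set of starting points, but we have not estimated the probability that a random start falls into one. We have not treated stochastic online updates, which may cross a barrier. It also remains open whether some exceptional heavy-tailed distribution, outside the open dense set of section 5, is free of false minima in all dimensions.
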